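\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{condition}{Condition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\rc}[1]{\|#1\|_{\mathrm{rc}}}
\newcommand{\tz}{\tilde z}

\begin{document}

\title{A short proof of consistency in covariate-adjusted bipartite network models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the consistency theorem of Wu, Wang and Yan (2026) for the moment estimator in bipartite networks with degree parameters and covariates. The setting is theirs: independent sub-exponential edges, bounded covariates, node sets of comparable size, and a growth condition on the model constants. A maximum principle and one application of Brouwer's theorem replace the two-stage Newton method and the approximation of the inverse Jacobian. They also give sharper rates under a weaker growth condition. The published statement needs two provisos: the neighborhoods in its smoothness condition must be larger than the asserted errors, and the upper bound on the curvature of the mean function must not be chosen too small. Examples show that neither can simply be deleted. When the second fails, we give a necessary and sufficient condition for the conclusion. In the logistic and Poisson models both provisos can always be met.
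\end{abstract}

\noindent\textbf{Key words}: Bipartite networks, Consistency, Fixed point, Maximum principle, Moment estimator.

\section{Introduction}

A bipartite network records ties between two kinds of nodes, called actors and events, such as users and the films they rate. Nodes differ in how readily they form ties, and a tie also depends on observed features of the pair. A model for both effects needs a parameter for every node and a regression coefficient for the features. Its dimension therefore grows with the network, and classical consistency arguments do not apply.

For degree parameters alone, \citet{CDS} proved uniform consistency in the undirected $\beta$-model. \citet{YLZ} treated directed networks and \citet{Fan} bipartite networks, using an explicit approximation to the inverse of the Jacobian matrix. Covariates were added by \citet{Graham} and \citet{YJFL} in logistic models, and by \citet{Yan18} and \citet{WZY} in general undirected models estimated by moments.

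\citet{WWY} developed the corresponding theory for bipartite networks. Their main result, Theorem 1, gives the existence of the moment estimator and its $\ell_\infty$ convergence rates. They use a two-stage Newton method, which solves for the degree parameters at each value of the regression coefficient and then solves the profiled equation.\footnote{We rely on their description of the method and on its undirected version in \citet{Yan18}. We have not seen their supplementary material and use nothing from it.} This method calls for an error bound on the approximate inverse, Lipschitz bounds for two Jacobians, one of which involves an implicit function, and a convergence theorem for Newton iterates.

In this paper, we solve all the moment equations at once, using the Jacobian only at the true parameter. The linearized equations form a weighted least squares problem, whose solution we bound by a maximum principle. The nonlinear remainder is quadratic, so Brouwer's theorem produces an exact solution next to the linearized one. There is no iteration, profiling or approximate inverse, and no third derivative of the mean function. Apart from elementary facts, we use only Bernstein's inequality and Brouwer's theorem.

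The theorem as printed is false in some degenerate cases, so two provisos accompany our version. The first makes explicit that the neighborhoods on which smoothness is assumed are larger than the asserted errors. The second excludes very small choices of the bound on the second derivative of the mean function. Under these provisos and the original hypotheses, we obtain the published rates and improve their dependence on the model constants. Under the first proviso alone, we show that the conclusion holds exactly when two explicit linear statistics obey the asserted bounds. Thus the argument loses no valid case through the second proviso.

Several ideas come from earlier work. Brouwer's theorem was used to solve likelihood equations by \citet{AS}. Removing the node effects from the covariates is the device of \citet{FW}, used in weighted form for two-way panels by \citet{FVW}. \citet{CS} use a contraction with a frozen Hessian to solve for panel fixed effects at a given regression coefficient. Our Lemma \ref{lem:max} is a bipartite analogue of a bound of \citet{HLW} for diagonally dominant matrices, which also needs no upper bound on the weights. \citet{YM} give an entrywise analysis of the Bradley--Terry model, without covariates, by a level-set argument. We do not invoke any of these results.

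The paper proceeds as follows. Sections \ref{sec:model} and \ref{sec:moment} recall the model and the estimator. Section \ref{sec:asym} states the results, Section \ref{sec:app} specializes them to two models, and Section \ref{sec:sum} concludes. Appendix \ref{app:proof} contains the whole consistency proof. Appendix \ref{app:comp} contains the counterexamples and a complement on nearly linear mean functions.

\section{A covariate-adjusted bipartite network model}\label{sec:model}

There are $m$ actors and $n$ events. The pair $(i,j)$ has an edge weight $x_{ij}$ and a covariate $z_{ij}\in\R^p$, with $p$ fixed. We condition on the covariates throughout. The weights are independent, and
\[
x_{ij}\sim f(\,\cdot\mid\pi_{ij}),\qquad \pi_{ij}=\alpha_i+\beta_j+z_{ij}^\top\gamma ,
\]
where $f$ is a known family with mean $\mu(\pi_{ij})$. The constraint $\beta_n=0$ identifies the parameters.

Write $\theta=(\alpha_1,\ldots,\alpha_m,\beta_1,\ldots,\beta_{n-1})^\top$, and define $T_{ij}\in\{0,1\}^{m+n-1}$ by $T_{ij}^\top\theta=\alpha_i+\beta_j$. A star marks a true value. A sum without limits runs over all $N=mn$ pairs $(i,j)$.

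\section{Moment estimation}\label{sec:moment}

The moment estimator $(\widehat\theta,\widehat\gamma)$ matches the degree vector $g=\sum T_{ij}x_{ij}$ and the statistic $\sum z_{ij}x_{ij}$ to their expectations. That is, it solves
\begin{equation}\label{eq:moment}
\sum\binom{T_{ij}}{z_{ij}}\bigl\{\mu(T_{ij}^\top\theta+z_{ij}^\top\gamma)-x_{ij}\bigr\}=0 .
\end{equation}
For an exponential family with natural parameter $\pi_{ij}$, these are the likelihood equations.

\section{Asymptotic properties}\label{sec:asym}

\subsection{Preliminaries}

We write $\|\cdot\|_\infty$ for the maximum norm of a vector and for the induced matrix norm, and $\|\cdot\|_{\max}$ for the largest absolute entry of a matrix. Limits are taken as $m\to\infty$, and dependence on $(m,n)$ is suppressed. The letters $C$ and $c$ denote positive constants that may change from line to line.

Put $w_{ij}=\mu'(\pi^*_{ij})$ and $e_{ij}=x_{ij}-\mu(\pi_{ij}^*)$, and define
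\[
V=\sum w_{ij}T_{ij}T_{ij}^\top,\qquad
G=V^{-1}\sum w_{ij}T_{ij}z_{ij}^\top,\qquad
\tz_{ij}=z_{ij}-G^\top T_{ij}.
\]
Lemma \ref{lem:max} shows that $V$ is invertible under Condition \ref{c2} below. The vector $\tz_{ij}$ is the residual of $z_{ij}$ after a weighted regression on the node effects. The Schur complement of $V$ in the Jacobian of \eqref{eq:moment} at the true parameter is
\begin{equation}\label{eq:H}
H=\sum w_{ij}z_{ij}z_{ij}^\top-G^\top VG=\sum w_{ij}\tz_{ij}\tz_{ij}^\top .
\end{equation}
As in \citet{WWY}, $H$ is assumed nonsingular throughout. Let $\kappa$ be any number with $\kappa\ge N\|H^{-1}\|_\infty$. Their $\kappa_{m,n}$, a supremum of this norm over a neighborhood of $\theta^*$, is one such number. The linear approximation to $\widehat\gamma-\gamma^*$ will be
\[
\xi=H^{-1}\sum\tz_{ij}e_{ij}.
\]

One more quantity is needed to state the published rates, although it plays no part in the proof. Let $\iota$ consist of $m$ entries $1$ followed by $n-1$ entries $-1$, and set
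\[
S=\mathrm{diag}(V)^{-1}+\frac{\iota\iota^\top}{\sum_i w_{in}},\qquad
\sigma^2=(m+n-1)^2\bigl\|(V^{-1}-S)\mathrm{Cov}(g)(V^{-1}-S)\bigr\|_{\max}.
\]

\subsection{Consistency}

The conditions are those of \citet{WWY}, without their bound on $\mu'''$.

\begin{condition}\label{c1}
$n\le m=O(n)$.
\end{condition}

\begin{condition}\label{c2}
There are positive $b_0,b_1,b_2$ and positive $\epsilon_1,\epsilon_2=o(1)$ such that, on
\[
\mathcal N=\{(\theta,\gamma):\|\theta-\theta^*\|_\infty\le\epsilon_1,\ \|\gamma-\gamma^*\|_\infty\le\epsilon_2\},
\]
the numbers $\mu'(\pi_{ij})$ have a common sign, $b_0\le|\mu'(\pi_{ij})|\le b_1$, and $|\mu''(\pi_{ij})|\le b_2$.
\end{condition}

\begin{condition}\label{c3}
$\|z_{ij}\|_\infty\le C_z$ for all $i,j$, where $C_z$ is a constant.
\end{condition}

\begin{condition}\label{c4}
The weights are sub-exponential with parameter at most $h$, that is, $(\E|x_{ij}|^k)^{1/k}\le hk$ for all $k\ge1$.
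\end{condition}

The numbers $b_0,b_1,b_2,h$ and $\kappa$ may vary with $(m,n)$. We say that the estimator is \emph{consistent with rates $(r_1,r_2)$} if, with probability tending to one, \eqref{eq:moment} has exactly one solution in $\mathcal N$, and this solution satisfies
\[
\|\widehat\theta-\theta^*\|_\infty=O_p(r_1)=o_p(1),\qquad
\|\widehat\gamma-\gamma^*\|_\infty=O_p(r_2)=o_p(1).
\]
The rates asserted by \citet{WWY} are
\[
\delta_1=\frac{b_1^2h}{b_0^3}\sqrt{\frac{\log m}{m}},\qquad
\delta_2=\frac{\kappa b_1^7\log m}{m}\Bigl(\frac{b_2h^2}{b_0^9}+\sigma\Bigr).
\]
Here is their theorem, with the two provisos \eqref{eq:radii} and \eqref{eq:curv}.

\begin{theorem}\label{thm:main}
Assume Conditions \ref{c1}--\ref{c4} and
\begin{equation}\label{eq:growth}
\frac{\kappa^2b_1^{16}b_2}{b_0^9}\Bigl(\frac{b_2h^2}{b_0^9}+\sigma\Bigr)=o\Bigl(\frac m{\log m}\Bigr).
\end{equation}
Let the radii in Condition \ref{c2} satisfy
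\begin{equation}\label{eq:radii}
\delta_1=o(\epsilon_1),\qquad\delta_2=o(\epsilon_2).
\end{equation}
\begin{itemize}
\item[(a)] The estimator is consistent with rates $(\delta_1,\delta_2)$ if
\begin{equation}\label{eq:curv}
b_0^2=O(b_2h\log m).
\end{equation}
\item[(b)] Whether or not \eqref{eq:curv} holds, it is consistent with these rates if and only if $\|G\xi\|_\infty=O_p(\delta_1)$ and $\|\xi\|_\infty=O_p(\delta_2)$.
\end{itemize}
\end{theorem}

The original statement has a second growth condition, $b_1^4b_2h/b_0^6=o(\sqrt{m/\log m})$, which we do not need. We deduce Theorem \ref{thm:main} from a sharper result. Put
\[
\rho=\frac{b_1}{b_0},\qquad s=\frac h{b_0}\sqrt{\frac{\log m}m},\qquad
t=\kappa\rho b_2s^2,\qquad\lambda=\kappa\rho^2b_2s ,
\]
so that $\rho\ge1$ and $\rho t=\lambda s$.

\begin{theorem}\label{thm:sharp}
Assume Conditions \ref{c1}--\ref{c4} and $\lambda\to0$. Let $s\le r_1=o(\epsilon_1)$ and $t\le r_2=o(\epsilon_2)$. The estimator is consistent with rates $(r_1,r_2)$ if and only if
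\begin{equation}\label{eq:crit}
\|G\xi\|_\infty=O_p(r_1),\qquad\|\xi\|_\infty=O_p(r_2).
\end{equation}
Moreover, \eqref{eq:curv} implies \eqref{eq:crit}.
\end{theorem}

\begin{remark}
Condition \ref{c2} says nothing about $\mu$ away from $\mathcal N$, so a requirement such as \eqref{eq:radii} is implicit in its use. Without one, the estimator can be inconsistent (Example \ref{ex1}). If \eqref{eq:curv} holds with $o$ in place of $O$, the proof gives $\|\xi\|_\infty=o_p(t)$, and radii $\epsilon_k\ge Cr_k$ suffice for a large constant $C$.
\end{remark}

\begin{remark}
Proviso \eqref{eq:curv} holds whenever $b_0$ is bounded and the upper bounds $b_2$ and $h$ are bounded away from zero. It also holds whenever the weights are nonnegative and $|\mu''|\le b_2$ on all of $\R$. In that case the argument for Glaeser's inequality,
\[
0\le\mu\bigl(\pi-\mu'(\pi)/b_2\bigr)\le\mu(\pi)-\mu'(\pi)^2/(2b_2),
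\]
gives $b_0^2\le2b_2h$ at $\pi=\pi^*_{ij}$. Without \eqref{eq:curv}, the rate $\delta_1$ can fail (Example \ref{ex2}). Proposition \ref{prop} verifies the criterion in part (b) for arbitrarily small $b_2$, provided that $b_1\ge c$ and $\kappa b_0=O(m\log m)$.
\end{remark}

\section{Applications}\label{sec:app}

In this section we assume Conditions \ref{c1} and \ref{c3} and take $\kappa=N\|H^{-1}\|_\infty$. Both models below have $|\mu''|\le\mu'$. Hence $\mu'$ changes by a factor $1+o(1)$ on any shrinking neighborhood, and the radii can be chosen freely. We take $b_2=b_1$. Then $s=O(\lambda)$ by \eqref{eq:basic} below, and $t\le\lambda s$. So if $\lambda\to0$, Theorem \ref{thm:sharp} applies with $(r_1,r_2)=(s,t)$ and $\epsilon_1=\epsilon_2=\sqrt s$.

\subsection{The logistic model}

Let $x_{ij}$ be Bernoulli with $\mu(\pi)=e^\pi/(1+e^\pi)$, and put $w_*=\min_{i,j}w_{ij}$. We may take $b_0=w_*/2$, $b_1=b_2=1/4$ and $h=1$, which satisfy \eqref{eq:curv}.

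\begin{corollary}
If $\kappa w_*^{-3}=o(\sqrt{m/\log m})$, the maximum likelihood estimator is consistent with rates
$\bigl(w_*^{-1}\sqrt{\log m/m},\ \kappa w_*^{-3}\log m/m\bigr)$.
\end{corollary}

The exponents $3,1,3$ replace $9,3,9$ in Corollary 3 of \citet{WWY}.

\subsection{The Poisson model}

Let $x_{ij}$ be Poisson with $\mu(\pi)=e^\pi$, and put $q=\max_{i,j}|\pi_{ij}^*|$. We may take $b_0=e^{-q}/2$ and $b_1=b_2=2e^q$. Since $\E\exp(e^{-q}x_{ij})\le e^2$, we may take $h=Ce^q$. Again \eqref{eq:curv} holds.

\begin{corollary}
If $\kappa e^{7q}=o(\sqrt{m/\log m})$, the maximum likelihood estimator is consistent with rates
$\bigl(e^{2q}\sqrt{\log m/m},\ \kappa e^{7q}\log m/m\bigr)$.
\end{corollary}

The exponents $7,2,7$ replace $37,5,17$ in Corollary 4 of \citet{WWY}.

\section{Summary and discussion}\label{sec:sum}

We have derived the consistency theorem of \citet{WWY}, with the provisos stated in Theorem \ref{thm:main}, from one bound for a weighted least squares problem and one fixed point. We have not revisited their results on asymptotic normality.

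The maximum principle uses the fact that every actor--event pair is observed. It is natural to ask whether a level-set argument like that of \citet{YM} could take its place when many pairs are missing.

\appendix
\section{Proofs of Theorems \ref{thm:main} and \ref{thm:sharp}}\label{app:proof}

Conditions \ref{c1}--\ref{c4} are in force. Replacing $(x,\mu)$ by $(-x,-\mu)$ changes neither the estimator nor $G,\xi,\kappa,\sigma$. We may therefore assume that the common sign in Condition \ref{c2} is positive. For an $m\times n$ array $y$, let $\rc y$ be the largest absolute value of a row average or column average of $y$. Let $|y|$ be the array of absolute values.

\subsection{The linearized equations}

\begin{lemma}\label{lem:max}
If $V\vartheta=\sum T_{ij}y_{ij}$, then $\|\vartheta\|_\infty\le4\rc y/b_0$. In particular, $V$ is invertible.
\end{lemma}

\begin{proof}
Put $\phi_i=\vartheta_i$ for $i\le m$, $\psi_j=-\vartheta_{m+j}$ for $j<n$, and $\psi_n=0$. The equation says that the arrays $w_{ij}(\phi_i-\psi_j)$ and $y_{ij}$ have the same row sums and column sums, the last column following by subtraction. Let $[M_-,M_+]$ be the smallest interval containing all $\phi_i$ and $\psi_j$, with length $D$ and midpoint $M$. Write $\bar\phi,\bar\psi$ for the two averages, and let $a=\rc y/b_0$.

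If $M_+=\phi_i$, every term $w_{ij}(\phi_i-\psi_j)$ in row $i$ is nonnegative, so $M_+-\bar\psi\le a$. If $M_+=\psi_j$, column $j$ gives $M_+-\bar\phi\le a$ in the same way. Thus $M_+\le\max(\bar\phi,\bar\psi)+a$, and by symmetry $M_-\ge\min(\bar\phi,\bar\psi)-a$. Hence $D\le2a+|\bar\phi-\bar\psi|$. By Jensen's inequality and the equality of row and column sums,
\[
Nb_0(\bar\phi-\bar\psi)^2\le\sum w_{ij}(\phi_i-\psi_j)^2
=\sum_i(\phi_i-M)\sum_jy_{ij}-\sum_j(\psi_j-M)\sum_iy_{ij}\le ND\rc y .
\]
Therefore $D\le2a+\sqrt{aD}\le3a+D/4$, so $D\le4a$. Since $\psi_n=0$, we have $\|\vartheta\|_\infty\le D$.
\end{proof}

Three bounds follow:
\begin{equation}\label{eq:basic}
\|G\|_\infty\le C\rho,\qquad\|\tz_{ij}\|_\infty\le C\rho,\qquad\kappa b_1\ge C_z^{-2}.
\end{equation}
For the first two, apply Lemma \ref{lem:max} to each coordinate of $w_{ij}z_{ij}$. For the third, \eqref{eq:H} shows that $H$ is positive definite with $H_{11}\le Nb_1C_z^2$, and $\kappa/N\ge(H^{-1})_{11}\ge1/H_{11}$.

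For $\Delta=(\Delta_1,\Delta_2)\in\R^{m+n-1}\times\R^p$, let $u_{ij}(\Delta)=T_{ij}^\top\Delta_1+z_{ij}^\top\Delta_2$. Eliminating $\Delta_1$ shows that the linear system
\begin{equation}\label{eq:linear}
\sum\binom{T_{ij}}{z_{ij}}\{w_{ij}u_{ij}(\Delta)-y_{ij}\}=0
\end{equation}
has the unique solution $Ly=(L_1y,L_2y)$, where
\[
L_2y=H^{-1}\sum\tz_{ij}y_{ij},\qquad L_1y=V^{-1}\sum T_{ij}y_{ij}-GL_2y .
\]
By \eqref{eq:basic} we have $1/b_0\le C\kappa\rho$. So Lemma \ref{lem:max} and \eqref{eq:basic} give
\begin{equation}\label{eq:L}
\|L_2y\|_\infty\le C\kappa\rho\,\rc{\,|y|\,},\qquad\|L_1y\|_\infty\le C\kappa\rho^2\,\rc{\,|y|\,}.
\end{equation}
For the noise array, $Le=(\zeta-G\xi,\ \xi)$ with $\zeta=V^{-1}\sum T_{ij}e_{ij}$. Consequently $u_{ij}(Le)=T_{ij}^\top\zeta+\tz_{ij}^\top\xi$.

\begin{lemma}\label{lem:noise}
We have $\|\xi\|_\infty=O_p(\kappa\rho h/m)$. With probability tending to one,
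\begin{equation}\label{eq:event}
\|\zeta\|_\infty\le Cs\qquad\text{and}\qquad\sum(\tz_{ij}^\top\xi)^2\le ms^2 .
\end{equation}
\end{lemma}

\begin{proof}
Since $\Var(e_{ij})\le4h^2$, each coordinate of $\sum\tz_{ij}e_{ij}$ has variance at most $CN\rho^2h^2$. Chebyshev's inequality gives the first claim.

By Bernstein's inequality \citep[Theorem 2.8.1]{Ver}, an average of $k$ distinct $e_{ij}$ exceeds $ah$ in absolute value with probability at most $2\exp\{-ck\min(a,a^2)\}$. Take $a=C\sqrt{\log m/m}$ with $C$ large, and sum over the $m+n$ rows and columns. This gives $\rc e\le Cb_0s$ with probability tending to one, and Lemma \ref{lem:max} then bounds $\zeta$.

Finally, by independence and \eqref{eq:H},
\begin{equation}\label{eq:trace}
\E\,\xi^\top H\xi=\sum\Var(e_{ij})\,\tz_{ij}^\top H^{-1}\tz_{ij}
\le\frac{4h^2}{b_0}\sum w_{ij}\tz_{ij}^\top H^{-1}\tz_{ij}=\frac{4ph^2}{b_0}.
\end{equation}
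As $b_0\sum(\tz_{ij}^\top\xi)^2\le\xi^\top H\xi$, Markov's inequality shows that the last bound in \eqref{eq:event} fails with probability at most $4p/\log m$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}

\emph{Step 1: a fixed point equation.}
Let $I_{ij}$ be the interval of values taken by $\pi_{ij}-\pi^*_{ij}$ on $\mathcal N$. Define
\[
R_{ij}(u)=\mu(\pi_{ij}^*+u)-\mu(\pi^*_{ij})-w_{ij}u\qquad(u\in I_{ij}),
\]
and extend $R_{ij}$ continuously by a constant on each side of $I_{ij}$. By Condition \ref{c2}, $|R_{ij}(u)|\le b_2u^2/2$ on $\R$, and $u\mapsto w_{ij}u+R_{ij}(u)$ is strictly increasing. Consider the equation
\begin{equation}\label{eq:ext}
\sum\binom{T_{ij}}{z_{ij}}\bigl\{w_{ij}u_{ij}(\Delta)+R_{ij}(u_{ij}(\Delta))-e_{ij}\bigr\}=0 .
\end{equation}
When $(\theta,\gamma)=(\theta^*,\gamma^*)+\Delta$ lies in $\mathcal N$, this is the moment equation \eqref{eq:moment}. Writing $R(\Delta)$ for the array $R_{ij}(u_{ij}(\Delta))$, we can restate it as $\Delta=Le-LR(\Delta)$.

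Equation \eqref{eq:ext} has at most one solution. Indeed, subtract the equations for two solutions $\Delta,\Delta'$ and take the inner product with $\Delta-\Delta'$. By strict monotonicity, each term of the resulting sum is positive unless $u_{ij}(\Delta-\Delta')=0$. So $\Delta-\Delta'$ solves \eqref{eq:linear} with $y=0$, and is zero.

\medskip\noindent\emph{Step 2: existence.}
Work on the event \eqref{eq:event}, and let $\|v\|_\infty\le s$. Then
\[
|u_{ij}(Le+v)|\le Cs+|\tz_{ij}^\top\xi| .
\]
Every row or column average of $u_{ij}(Le+v)^2$ is therefore at most $Cs^2+2ms^2/n=O(s^2)$. Hence $\rc{\,|R(Le+v)|\,}\le Cb_2s^2$, and \eqref{eq:L} gives
\[
\|L_1R(Le+v)\|_\infty\le C\lambda s,\qquad\|L_2R(Le+v)\|_\infty\le Ct\le C\lambda s .
\]
Since $\lambda\to0$, for large $m$ the continuous map $v\mapsto-LR(Le+v)$ sends the cube $\|v\|_\infty\le s$ into itself. By Brouwer's theorem it has a fixed point $v$. Then $\widehat\Delta=Le+v$ solves \eqref{eq:ext}, and
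\begin{equation}\label{eq:exp}
\|\widehat\Delta_1+G\xi\|_\infty\le Cs,\qquad\|\widehat\Delta_2-\xi\|_\infty\le Ct .
\end{equation}

\medskip\noindent\emph{Step 3: the rates.}
If \eqref{eq:crit} holds, then \eqref{eq:exp} gives $\|\widehat\Delta_k\|_\infty=O_p(r_k)=o_p(\epsilon_k)$ for $k=1,2$. With probability tending to one, $(\theta^*,\gamma^*)+\widehat\Delta$ thus lies in $\mathcal N$ and is the unique solution of \eqref{eq:moment} there. Conversely, a solution of \eqref{eq:moment} in $\mathcal N$ must equal $(\theta^*,\gamma^*)+\widehat\Delta$ by Step 1. So consistency with rates $(r_1,r_2)$ and \eqref{eq:exp} imply \eqref{eq:crit}.

Finally, \eqref{eq:curv} says that $h/m=O(b_2s^2)$. In that case Lemma \ref{lem:noise} gives $\|\xi\|_\infty=O_p(t)$, and \eqref{eq:basic} gives $\|G\xi\|_\infty=O_p(\rho t)=o_p(s)$. Hence \eqref{eq:crit} holds. \qed

\subsection{Proof of Theorem \ref{thm:main}}

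Dropping the nonnegative term $\sigma$ from \eqref{eq:growth} leaves $(\kappa\rho^8b_2s)^2\to0$, so $\lambda\to0$. Also $\delta_1=\rho^2s\ge s$ and $\delta_2\ge\rho^6t\ge t$. Apply Theorem \ref{thm:sharp} with $(r_1,r_2)=(\delta_1,\delta_2)$. \qed

\section{Complements on the two provisos}\label{app:comp}

Nothing in this appendix is used in Appendix \ref{app:proof}.

\subsection{Counterexamples}

In both examples $m=n$ is even, $p=1$, and $\mu(\pi)=\pi$ for $\pi>0$. Thus $b_0=b_1=1$, and any $b_2>0$ is allowed. The moment equations are linear, so the estimation error equals $Le$ whenever the estimator exists. Writing bars for row, column and overall averages, we have
\[
\zeta_i=\bar e_{i\cdot}+\bar e_{\cdot n}-\bar e,\qquad\zeta_{m+j}=\bar e_{\cdot j}-\bar e_{\cdot n}.
\]
The vector $S(g-\E g)$ is the same without the term $-\bar e$. Hence $\sigma^2=(2m-1)^2\Var(\bar e)$.

\begin{example}\label{ex1}
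Let $x_{ij}$ be exponential with mean $\pi_{ij}$. Take $z_{ij}=(-1)^{i+j}$, $\alpha_i^*=m$, $\beta_j^*=\gamma^*=0$ and $b_2=1/m$. Then $\kappa=1$, $h=m$ and $\sigma=2m-1$. Conditions \ref{c1}--\ref{c4}, both published growth conditions and \eqref{eq:curv} hold. However, $\xi=m^{-2}\sum z_{ij}e_{ij}$ converges in law to $N(0,1)$, so $\widehat\gamma$ is not consistent. Here \eqref{eq:radii} fails.
\end{example}

\begin{example}\label{ex2}
Let $x_{ij}\in\{\lfloor\pi_{ij}\rfloor,\lceil\pi_{ij}\rceil\}$ have mean $\pi_{ij}$. For an even $k\asymp m^{1/4}$, take
\[
z_{ij}=1+(-1)^{i+j}\mathbf 1\{i,j\le k\},\qquad\alpha_i^*=\gamma^*=\tfrac12,\qquad\beta_j^*=0,\qquad b_2=m^{-3}.
\]
Then $e_{ij}=\pm\frac12$ with equal probabilities if $i,j\le k$, and $e_{ij}=0$ otherwise. Also $\tz_{ij}=z_{ij}-1$, $\kappa=m^2/k^2$, $h=2$ and $\sigma\asymp k/m$. It follows that $\delta_1\asymp\sqrt{\log m/m}$ and $\delta_2\asymp(\log m)/k$. Conditions \ref{c1}--\ref{c4}, both published growth conditions and \eqref{eq:radii} hold with $\epsilon_1=\epsilon_2=1/\log m$.

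However, $\widehat\alpha_m-\alpha_m^*=-\bar e-\xi$, where $\bar e=O_p(k/m^2)$ and $2k\xi$ converges in law to $N(0,1)$. This error has order $m^{-1/4}$ and is not $O_p(\delta_1)$. Here \eqref{eq:curv} fails.
\end{example}

\subsection{Nearly linear mean functions}

When $b_2$ is very small, the term $\sigma$ carries the rate $\delta_2$. The next result treats this case.

\begin{proposition}\label{prop}
Under Conditions \ref{c1}--\ref{c4},
\[
\|G\xi\|_\infty=O_p\Bigl(\rho s\sqrt{\frac{\kappa b_0}{m\log m}}\Bigr),\qquad
\|\xi\|_\infty=O_p\Bigl(\frac{\kappa b_1\sigma}m\Bigr).
\]
In particular, the criterion in Theorem \ref{thm:main}(b) holds if $b_1\ge c$ and $\kappa b_0=O(m\log m)$.
\end{proposition}

\begin{proof}
As before, we take $w_{ij}>0$. The smallest eigenvalue of $H$ is at least $N/\kappa$, so \eqref{eq:trace} and \eqref{eq:basic} give the first bound.

For the second, let $\omega=\zeta-S(g-\E g)$. Each coordinate of $\omega$ has standard deviation at most $\sigma/m$. By the definition of $S$,
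\[
T_{ij}^\top\zeta=\frac{\sum_le_{il}}{\sum_lw_{il}}+\frac{\sum_le_{lj}}{\sum_lw_{lj}}+T_{ij}^\top\omega .
\]
Let $y$ be a bounded nonrandom array with $w$-weighted row means $y_i'$ and column means $y_j''$. Then
\[
\sum y_{ij}(e_{ij}-w_{ij}T_{ij}^\top\zeta)=\sum(y_{ij}-y_i'-y_j'')e_{ij}-\sum y_{ij}w_{ij}T_{ij}^\top\omega ,
\]
and the last sum has standard deviation $O(mb_1\sigma)$. For $y\equiv1$, the left side vanishes by the definition of $\zeta$. This shows that $\sum\Var(e_{ij})=O(m^2b_1^2\sigma^2)$. By independence, the first sum on the right therefore has standard deviation $O(mb_1\sigma)$ for every bounded $y$. When $y_{ij}$ is a coordinate of $z_{ij}$, the left side is the same coordinate of $H\xi$. Thus $\|H\xi\|_\infty=O_p(mb_1\sigma)$, which gives the second bound.
\end{proof}

\end{document}
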